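# A Short Proof of the Chaining-UCB Regret Bound via Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Chaining-UCB algorithm of Contal, Malherbe and Vayatis, which maximizes a centered Gaussian process with kernel bounded by one from noisy evaluations. We give a short, self-contained proof of its regret bound, with the exploration weights of the original analysis. The proof covers finite spaces, and totally bounded spaces under separability and measurable selection assumptions. It rests on one induction and on the tail of a planar Gaussian vector, and it applies to greedy covers as well as to minimal ones. The bound contains a confidence constant, which is unspecified in the authors' talk and explicit in their article. We show that the explicit value is too small for their weights, determine the correct leading coefficient, and recover the explicit value with modified weights.

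## 1 Introduction

An upper confidence bound (UCB) algorithm for Bayesian optimization queries the point that maximizes the posterior mean plus an exploration bonus. In GP-UCB [4] the bonus depends on the cardinality of a discretization. Contal, Malherbe and Vayatis [1, 2] used chaining [5] to replace this cardinality by posterior covering numbers. Their main theorem bounds the regret of each query by an entropy sum truncated at the posterior deviation of that query.

Their argument [2, Appendix A] builds a path in a covering tree for each pair formed by a query and a competitor. The resulting sum depends on the distance between the two points. It is then split in two, and a comparison of dyadic sums bounds the regret by three times the bonus. The later work [3] analyzes a different algorithm.

The closest recent results are the simultaneous Gaussian envelopes of Xu [6] and of Hu and Simchi-Levi [7], which are truncated at a multiple of the standard deviation. The first uses Gaussian concentration and two peeling steps, and the second uses admissible chains generated by a measure. Xu also explains that such envelopes follow from the Garsia–Rodemich–Rumsey lemma. These results allow general majorizing measures, but they are stated up to an absolute constant. Here the constant matters, because the envelope has to lie below the bonus that the algorithm actually uses.

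Our first contribution is a direct proof that this bonus is a simultaneous upper confidence bound. The theorem then follows from the usual optimism inequality [4, Lemma 5.2]. We need no paths between pairs of points, splitting of sums, peeling or concentration theorem. Our second contribution is to settle the explicit constant of [2], which is incorrect as printed.

Section 2 describes the setting and the algorithm, Section 3 states the results, and Section 4 discusses the constants. The complete proof of the theorem is in Appendix A.

## 2 The Chaining-UCB algorithm

**Problem statement.** Let $f\sim\mathcal{GP}(0,k)$ on a set $\mathcal X$, with $k\le 1$, and let $f^\star=\sup_{\mathcal X}f$. At round $t$ the algorithm chooses $x_t$ as a function of the past. It observes $y_t$, the sum of $f(x_t)$ and an independent $\mathcal N(0,\eta^2)$ noise, where $\eta>0$. The cumulative and simple regrets are
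$$R_n=\sum_{t\le n}\big(f^\star-f(x_t)\big),\qquad S_n=\min_{t\le n}\big(f^\star-f(x_t)\big).$$
Given the first $t-1$ observations, $f$ is a Gaussian process. We write $\mu_t(x)$ and $\sigma_t(x)\le1$ for its mean and standard deviation, and $d_t(x,x')$ for the standard deviation of $f(x)-f(x')$. An $\varepsilon$-cover is a subset of $\mathcal X$ within distance $\varepsilon$ of every point, and $N(\mathcal X,d_t,\varepsilon)$ is the least size of one.

**Assumptions.** The reader may take $\mathcal X$ finite, as in [2], and then nothing more is required. For infinite $\mathcal X$ we assume that:

- $(\mathcal X,d_1)$ is totally bounded;
- $f$ is jointly measurable, and $f^\star$ is almost surely its supremum over a fixed countable subset;
- the covers and maximizers below exist and depend measurably on the past.

**Hierarchical covers.** Put $\varepsilon_i=2^{-i}$ and $N_i=N(\mathcal X,d_t,\varepsilon_i)$ for $i\ge0$. This is the indexing of [1], which differs by one from that of [2]. We often omit the dependence on $t$.

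Starting from $T_{-1}=\emptyset$, the algorithm obtains an $\varepsilon_i$-cover $T_i\supseteq T_{i-1}$ by covering the points farther than $\varepsilon_i$ from $T_{i-1}$. The added cover may be *minimal*, or it may be *greedy*, meaning that each new center is a point not yet covered.

Greedy centers are more than $\varepsilon_i$ apart, so a ball of radius $\varepsilon_{i+1}$ contains at most one of them. Hence a greedy step adds at most $N_{i+1}$ points, and so does a minimal step. In both cases,
$$|T_i|\le (i+1)N_{i+1}. \tag{1}$$

**UCB policy.** For $\delta\in(0,1)$ let
$$L_t=\log\frac{t^2\pi^4}{36\delta},\qquad b_i=\sqrt{2L_t+2\log\big((|T_i|+1)(i+1)^2\big)}.$$
Given weights $\beta_i$, the algorithm queries
$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \Big\{\mu_t(x)+\sum_{i:\,\varepsilon_i<\sigma_t(x)}\varepsilon_i\beta_i\Big\}. \tag{2}$$
The talk [1] does not spell out the weights. The analysis in [2, Appendix A.2] assigns the bonus $\varepsilon_{i-1}b_i$ to level $i$, which means $\beta_i=2b_i$.

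## 3 Main results

**Guarantees on the regret.** We write $\sigma_t=\sigma_t(x_t)$ and use the convention $0\log0=0$.

**Theorem 1.** *Under the assumptions of Section 2, let $\delta\in(0,1)$ and run Chaining-UCB with minimal or greedy covers. Take either*

*(a) $\beta_i=2b_i$ and $c_{t,\delta}=5\sqrt{2L_t}+14$, or*

*(b) $\beta_i=\frac32 b_{i+1}$ and $c_{t,\delta}=6\sqrt{L_t}+15$.*

*Then with probability at least $1-\delta$, simultaneously for all $t\ge1$,*
$$f^\star-f(x_t)\le\sigma_t\big(c_{t,\delta}-6\log\sigma_t\big)+9\sum_{i:\,\varepsilon_i<\sigma_t}\varepsilon_i\sqrt{\log N(\mathcal X,d_t,\varepsilon_i)}. \tag{3}$$
*In case (a), the factor $9$ can be replaced by $4\sqrt2$.*

Case (a) is the theorem of [1], with the weights analyzed by its authors. Case (b) has exactly the constants printed in [2, Theorem 1]. Proposition 1 below shows that those constants cannot be obtained without changing the weights.

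**Corollary 1.** *In the setting of Theorem 1, let $\mathcal X\subseteq[0,R]^D$ and $k(x,x')=e^{-\frac12\|x-x'\|_2^2}$. With probability at least $1-\delta$,*
$$R_n=\mathcal O\Big(\sqrt{n(\log n)^{D+2}}\Big)\quad\text{and}\quad S_n=\mathcal O\Big(\sqrt{(\log n)^{D+2}/n}\Big),$$
*with constants depending only on $D,R,\eta,\delta$.*

**The idea of the proof.** Let $g=f-\mu_t$. We would like to follow a chain from $x$ through coarser and coarser covers, stop at the scale $\sigma_t(x)$, and bound the last variable directly. The obstacle is that passing from a point $a$ to its parent $a'$ can increase the standard deviation.

We therefore move to the nearest point of the segment $[0,g(a')]$ in $L^2$, which never increases it. The new links are infinitely many, but all those attached to $a$ lie in the plane spanned by $g(a)$ and $g(a')$. For independent standard Gaussians,
$$\Pr\big[\xi_1^2+\xi_2^2>b^2\big]=\int_b^\infty re^{-r^2/2}\,dr=e^{-b^2/2}. \tag{4}$$
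Thus the usual Chernoff bound for one link already pays for its whole plane.

The covers, the thresholds $b_i$ and the union bound over points and their parents come from [2]. Joining a class to the origin by segments is a standard localization device [8], and (4) is the classical identity behind the Box–Muller method [9]. What we add is their combination in Lemma 1. This lemma uses joint Gaussianity, whereas [3, 7] also treat other increment conditions.

## 4 Practical considerations

**Computing the covers and the queries.** In [2], greedy covers lead to an additional term depending on the degree of a neighborhood graph. Theorem 1 has no such term. On a finite space, the levels with $\varepsilon_i<\min_x\sigma_t(x)$ add the same amount to every score and can be omitted, as they are in [2]. If (2) is only solved up to an error $\tau$, the proof gives (3) with $\tau$ added.

**Calibrating the weights.** The article [2] contains two calibrations. Its analysis uses $\beta_i=2b_i$, while its pseudo-code uses $\beta_i=b_i$. Neither gives (3) with $c_{t,\delta}=6\sqrt{L_t}+15$.

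**Proposition 1.** *The following hold for both minimal and greedy covers.*

*(i) Let $\beta_i=2b_i$ and $c_{t,\delta}=C\sqrt{L_t}+C'$, with constants $C<5\sqrt2$ and $C'\in\mathbb R$. For some two-point space, kernel $k\le1$, $\eta>0$ and $\delta\in(0,1)$, inequality (3) fails at $t=2$ with probability greater than $\delta$.*

*(ii) Let $\beta_i=b_i$ and $\delta=10^{-4}$, and fix any real number $c_{2,\delta}$. For some finite space, kernel $k\le1$ and $\eta>0$, inequality (3) fails at $t=2$ with probability greater than $\delta$.*

In particular, the coefficient of $\sqrt{L_t}$ in Theorem 1(a) is optimal. The proposition is proved in Appendix C and plays no role in the proof of the theorem.

**Conclusion.** Projecting on segments shows that the chaining bonus is an upper confidence bound at all points at once. After this step, Chaining-UCB is analyzed in the same way as GP-UCB.

## A Proof of Theorem 1

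### A.1 Chaining along segments

Write $\|v\|=(\mathbb Ev^2)^{1/2}$.

**Lemma 1.** *Let $g$ be a centered Gaussian process on $\mathcal X$. For $i\ge0$, let $T_i$ be a finite $\varepsilon_i$-cover for the pseudo-distance $\|g(x)-g(x')\|$, and let $b_i>0$. There is an event $E$ with $\Pr[E^c]\le\sum_{i\ge1}|T_i|e^{-b_i^2/2}$ such that, for every $x\in\mathcal X$ and $j\ge1$, almost surely on $E$,*
$$g(x)\le\|g(x)\|\,b_j+\sum_{i>j}\varepsilon_{i-1}b_i .$$

*Proof.* For each $i\ge1$ and $a\in T_i$, choose a parent $a'\in T_{i-1}$ with $\|g(a)-g(a')\|\le\varepsilon_{i-1}$. An orthonormal basis of $V_{i,a}=\operatorname{span}\{g(a),g(a')\}$ consists of at most two independent standard Gaussians. Let $E$ be the event that, for every $(i,a)$, their squares sum to at most $b_i^2$. The bound on $\Pr[E^c]$ follows from (4). On $E$, the Cauchy–Schwarz inequality gives
$$v\le\|v\|\,b_i\qquad\text{for } v\in V_{i,a}. \tag{5}$$

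Let $I_a=\{\lambda g(a):0\le\lambda\le1\}$. The point of $I_a$ nearest to a vector $v\in L^2$ has norm at most $\|v\|$, since it is the orthogonal projection of $v$ on $\mathbb R g(a)$, possibly moved toward $0$.

We show by induction on $m\ge j$ that for $a\in T_m$ and $v\in I_a$, almost surely on $E$,
$$v\le\|v\|\,b_j+\sum_{i=j+1}^m\varepsilon_{i-1}b_i. \tag{6}$$
For $m=j$ this is (5). For $m>j$, write $v=\lambda g(a)$ and let $w$ be the point of $I_{a'}$ nearest to $v$. Then
$$\|w\|\le\|v\|,\qquad \|v-w\|\le\|\lambda g(a)-\lambda g(a')\|\le\varepsilon_{m-1},\qquad v-w\in V_{m,a}.$$
By (5), $v\le w+\varepsilon_{m-1}b_m$. The induction hypothesis applied to $w$ gives (6).

Finally, take $a_m\in T_m$ within $\varepsilon_m$ of $x$, and let $v_m$ be the point of $I_{a_m}$ nearest to $g(x)$. Then $\|v_m\|\le\|g(x)\|$ and $\mathbb E\sum_m(g(x)-v_m)^2\le\sum_m\varepsilon_m^2<\infty$, so $v_m\to g(x)$ almost surely. Apply (6) to $v_m$ and let $m\to\infty$. ∎

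### A.2 From the confidence bound to the regret

Consider case (a), where the bonus at $x$ is $B(\sigma_t(x))$ with
$$B(s)=\sum_{i:\,\varepsilon_i<s}\varepsilon_{i-1}b_i,\qquad 0\le s\le1.$$
Condition on the first $t-1$ observations, which determine the covers and $x_t$, and apply Lemma 1 to $g=f-\mu_t$. By the Gaussian tail bound, the event $E\cap\{g(x_t)\ge-\sigma_t\sqrt{2L_t}\}$ fails with probability at most
$$e^{-L_t}\sum_{i\ge1}\frac1{(i+1)^2}+e^{-L_t}=\frac{6\delta}{\pi^2t^2}.$$
These bounds sum to $\delta$ over $t\ge1$, so it suffices to prove (3) on this event.

If $\sigma_t(x)>0$, choose $j\ge1$ with $\varepsilon_j<\sigma_t(x)\le\varepsilon_{j-1}$. Lemma 1 gives $g(x)\le B(\sigma_t(x))$. If $\sigma_t(x)=0$, both sides vanish. By (2),
$$f(x)\le\mu_t(x)+B(\sigma_t(x))\le\mu_t(x_t)+B(\sigma_t).$$
Taking the supremum over $\mathcal X$, or over the countable subset of Section 2, we get
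$$f^\star-f(x_t)\le\sigma_t\sqrt{2L_t}+B(\sigma_t). \tag{7}$$

### A.3 Bounding the bonus with covering numbers

By (1) and $i+1\le2^i$, we have $(|T_i|+1)(i+1)^2\le2^{3i+1}N_{i+1}$. Since $8(3i+1)\log2\le18i+6\le(2i+3)^2$,
$$2b_i\le2\sqrt{2L_t}+(2i+3)+2\sqrt{2\log N_{i+1}}.$$
Let $\varepsilon_j<s\le\varepsilon_{j-1}$. Multiply by $\varepsilon_i=2\varepsilon_{i+1}$ and sum over $i\ge j$, using
$$\sum_{i\ge j}\varepsilon_i=2\varepsilon_j,\qquad\sum_{i\ge j}(2i+3)\varepsilon_i=(4j+10)\varepsilon_j,\qquad 4(j-1)\le-4\log_2s\le-6\log s.$$
This gives
$$B(s)\le s\big(4\sqrt{2L_t}+14-6\log s\big)+4\sqrt2\sum_{i:\,\varepsilon_i<s}\varepsilon_i\sqrt{\log N_i}. \tag{8}$$
Together, (7) and (8) prove case (a).

In case (b), the bonus at a point with $s=\sigma_t(x)\in(\varepsilon_j,\varepsilon_{j-1}]$ is $\frac32B(s/2)$. The $b_i$ are nondecreasing, so $B(s/2)\ge2\varepsilon_jb_{j+1}$. Lemma 1 with $j+1$ in place of $j$ gives
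$$g(x)\le\varepsilon_jb_{j+1}+B(s/2)\le\tfrac32B(s/2).$$
Hence (7) holds with $\frac32B(\sigma_t/2)$ in place of $B(\sigma_t)$. Now (8) yields (3), because $4\sqrt2<6$, $\frac34(14+6\log2)<15$, $\frac92<6$ and $6\sqrt2<9$. ∎

## B Proof of Corollary 1

Here $C$ denotes constants depending only on $D,R,\eta,\delta$. Since $d_t(x,x')\le d_1(x,x')\le\|x-x'\|_2$, we have $\log N_i\le C(i+1)$. Thus $b_i\le C\sqrt{L_t+i}$, and summation gives $B(s)\le Cs\sqrt{L_t+\log(e/s)}$.

On the event used in Appendix A, the regret at round $t$ is in both cases at most $\sigma_t\sqrt{2L_t}+\frac32B(\sigma_t)$. This expression is nondecreasing in $\sigma_t$, so we may replace $\sigma_t$ by $\max(\sigma_t,1/n)$. For $n\ge2$ and $t\le n$ we obtain
$$f^\star-f(x_t)\le C\big(\sigma_t+1/n\big)\sqrt{\log n}.$$
For this kernel, every sequence of queries in $[0,R]^D$ satisfies $\sum_{t\le n}\sigma_t^2\le C(\log n)^{D+1}$ [4, Lemma 5.3, proof of Lemma 5.4, and Theorem 5]. The Cauchy–Schwarz inequality gives the bound on $R_n$, and $S_n\le R_n/n$. ∎

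## C Proof of Proposition 1

Both examples depend on an integer $m\to\infty$, with $\eta=4^{-m}$. The space contains a point $z$ such that $f(z)$ is standard Gaussian and independent of all other values. The other values have standard deviation at most $\frac12$.

The point $z$ has the largest initial bonus, so $x_1=z$. This observation leaves the law of the other values unchanged. Moreover $\sigma_2(z)\le\eta$, and $\mu_2(z)-f(z)\to0$ in probability. In both examples $L_2$ and $\log|\mathcal X|$ are $\mathcal O(4^m)$, so by (8) the bonus of $z$ at round 2 tends to $0$.

**Part (i).** Let $\mathcal X=\{z,x\}$, where $f(x)$ has standard deviation $(1+1/m)2^{-m}$. Take $\delta=\frac{\pi^4}{9}\exp(-4^m)$, so that $L_2=4^m$. The bonus of $x$ at round 2 is at least
$$2\sqrt{2L_2}\sum_{i\ge m}\varepsilon_i=4\sqrt2.$$
Choose $\alpha\in(0,4\sqrt2)$ and $\gamma\in(0,\sqrt2)$ with $\alpha+\gamma>C$. The event $A=\{f(z)>\alpha,\ x_2=x\}$ is independent of $f(x)$, and
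$$\liminf_m\Pr[A]\ge\Pr\big[\alpha<f(z)<4\sqrt2\big]>0.$$
Also $\Pr[f(x)<-\gamma]=\exp\big(-(\gamma^2/2+o(1))4^m\big)$. Since $\gamma^2/2<1$, the event $A\cap\{f(x)<-\gamma\}$ has probability greater than $\delta$ for large $m$. On it, the regret at round 2 exceeds $\alpha+\gamma$, while the right side of (3) tends to $C$.

**Part (ii).** Let $M=\lceil\exp(4^m/2)\rceil$, so that $\varepsilon_m\sqrt{2\log M}\to1$. Take $\mathcal X=\{z\}\cup\{1,\dots,M\}^2$ and
$$f(p,q)=\varepsilon_m\Big(\sqrt{7/2}\;\xi_p+\sqrt{1/2}\;\xi_{pq}\Big),$$
where the $\xi$'s are independent standard Gaussians.

Each $f(p,q)$ has standard deviation $\varepsilon_{m-1}$, and each row has diameter $\varepsilon_m$. At every level $i\le m$, a greedy or minimal step therefore adds at most $M+1$ points, so $|T_m|\le(m+1)(M+1)$. At all levels, $|T_i|\le M^2+1$. The bonus of $(p,q)$ at round 2 is thus
$$\varepsilon_mb_m+\sum_{i>m}\varepsilon_ib_i\le1+\sqrt2+o(1),$$
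which is below $2.42$ for large $m$.

The maximum of $M$ independent standard Gaussians, divided by $\sqrt{2\log M}$, tends to $1$ in probability. Choose $p$ maximizing $\xi_p$, and then $q$ maximizing $\xi_{pq}$. The value $f(p,q)$ tends in probability to $\sqrt{7/2}+\sqrt{1/2}>2.57$.

The event $\{2.45<f(z)<2.5\}$ has probability greater than $8\cdot10^{-4}>\delta$. On it, outside an event of vanishing probability, $x_2=z$ and the regret at round 2 exceeds $0.05$. When $x_2=z$, the right side of (3) tends to $0$, because $\sigma_2\le4^{-m}$ and $\sqrt{\log|\mathcal X|}=\mathcal O(2^m)$. ∎
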